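\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the NP-Hardness of\\ Speed Scaling with a Sleep State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A processor with a sleep state draws power $P(s)$ while active at speed $s$, draws nothing while asleep, and pays $C>0$ for each wake-up. The problem {\it speed scaling with sleep state} asks for a schedule of least energy that completes given jobs between their arrival times and deadlines. Kumar and Shannigrahi showed that it is NP-hard for every fixed $C$ and every fixed $P$ such that $P(0)>0$, $P''>0$ and $P(s)/s$ attains a minimum. Their proof uses nine lemmas, a structure theorem for optimal schedules and a case distinction.

We prove the same theorem by integrating one tangent line along an arbitrary feasible schedule. No property of optimal schedules is needed, and strict convexity can replace $P''>0$. As in the original proof, the constants determined by $P$ and $C$ are treated as exact real numbers. We show separately that rational inputs suffice when $P''>0$ and these constants are polynomial-time computable.
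\end{abstract}

\section{Introduction}

A processor can save energy by slowing down or by going to sleep. While it is active at speed $s\ge 0$, it draws power $P(s)$, where $P$ is strictly convex and $P(0)>0$. While it sleeps, it draws no power and does no work. Falling asleep is free, and each wake-up costs $C>0$. Speed scaling was introduced by Yao et al.~\cite{yao} and combined with a sleep state by Irani et al.~\cite{irani}.

Each job has a processing volume and a {\it window}, which extends from its arrival time to its deadline. The processor works on one job at a time and may preempt it. Its speed $s(t)$ is the rate at which it processes volume at time $t$. A schedule is {\it feasible} if it processes the volume of every job inside the window of that job. The problem is to decide whether some feasible schedule stays within a given energy budget. Its optimization version has a fully polynomial-time approximation scheme~\cite{aho}.

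Albers and Antoniadis~\cite{albers} proved NP-hardness with a power function that depends on the input. Kumar and Shannigrahi~\cite{ks} refined their reduction so that it applies to every fixed $C$ and every fixed $P$ with $P''>0$, under the standing assumption that $P(s)/s$ attains a minimum. Theirs is the only proof for general fixed $P$ that we know of. It compares two energy curves for each item, locates their intersections and studies their lower envelope. It then combines density estimates with the description of optimal schedules in~\cite{irani,yao}, and ends with two cases.

In this paper, we give a proof that needs none of these steps. We keep the three-level arrangement of jobs from~\cite{albers}. From~\cite{ks} we take the function $R$, the reference speed $d$, and the idea of making a tangent of the same slope serve all items (their Lemma~7). We make two changes. First, we write the length of each gap as a convex combination of two constants, so that all lengths and volumes are visibly positive. Second, we apply the tangent inequality at every instant, as in the usual proof of Jensen's inequality. This bounds the energy of every feasible schedule, and the equality case gives the partition. Sections~2 and~3 contain the whole proof. Section~4 is a supplement on the binary encoding of the numbers, a question that~\cite{ks} leaves aside.

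The reduction starts from the {\it partition problem}, which is NP-hard~\cite{karp}. An instance $I_p$ consists of positive integers $a_1,\ldots,a_n$, and it {\it admits a partition} if $\sum_{i\in A}a_i=\frac12\sum_{i=1}^n a_i$ for some $A\subseteq\{1,\ldots,n\}$. We write $a_{\max}$ for the largest $a_i$.

\section{The Reduction and its Properties}

As in~\cite{ks}, we assume that $P(s)/s$ attains its minimum $\lambda$ at some $s^*>0$, called the {\it critical speed}. Put
\[ R(s)=P(s)-\lambda s, \]
so that $R\ge 0$ and $R(s^*)=0$. Fix any speed $d$ with $0<d<s^*$. Let
\[ T(s)=R(d)-m(s-d) \]
be the tangent to $R$ at $d$, or any supporting line if $R$ is not differentiable there.

\begin{lemma}\label{lem:line}
We have $R(s)>T(s)$ for all $s\ne d$. Moreover, $m>0$ and $T(0)>T(d)>0$.
\end{lemma}
\begin{proof}
The function $R$ is strictly convex. Hence it meets its supporting line only at $d$, and $s^*$ is its only zero. It follows that $T(s^*)<0<T(d)$, so $T$ is decreasing.
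\qed
\end{proof}

Choose $\delta>0$ and $0<\gamma<1/a_{\max}$, for example $\delta=1$ and $\gamma=1/(2a_{\max})$. Put $\theta_i=\gamma a_i\in(0,1)$, $\alpha=C/T(d)$ and $\beta=C/T(0)$, and define the positive numbers
\[
L_i=(1-\theta_i)\alpha+\theta_i\beta,\qquad
l_i=d(1-\theta_i)\alpha,\qquad
B=\frac{d\beta}{2}\sum_{i=1}^n\theta_i .
\]
Since $T(0)-md=T(d)$, they satisfy
\begin{equation}\label{eq:id}
T(0)L_i-ml_i=(1-\theta_i)C+\theta_iC=C
\qquad\text{and}\qquad
dL_i-l_i=d\beta\theta_i .
\end{equation}

Starting at time $0$, lay out consecutive intervals $h_0,g_1,h_1,\ldots,g_n,h_n$. Each $h_j$ has length $\delta$, and the {\it gap} $g_i$ has length $L_i$. The scheduling instance $I_S$ has the following jobs.
\begin{itemize}
\item Level $0$: one job of volume $B$, whose window is the union of all the intervals.
\item Level $1$: for each $i$, a job of volume $l_i$ with window $g_i$.
\item Level $2$: for each $j$, a job of volume $\delta s^*$ with window $h_j$.
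\end{itemize}

\begin{lemma}\label{lem:count}
Take any feasible schedule for $I_S$. Let $A$ be the set of indices $i$ such that the processor is active throughout $g_i$, let $U=\bigcup_{i\in A}g_i$, and let $b\le B$ be the volume of the level $0$ job processed in $U$. Then the schedule has at least $n-|A|$ wake-ups, and
\begin{align}
\int_U T(s(t))\,\mathrm{d}t &= |A|\,C-mb, \label{eq:T}\\
\int_U (s(t)-d)\,\mathrm{d}t &= b-d\beta\sum_{i\in A}\theta_i . \label{eq:work}
\end{align}
\end{lemma}
\begin{proof}
The level $2$ jobs force the processor to be active at some time $t_j$ in each $h_j$. For every $i\notin A$ it therefore wakes up in $(t_{i-1},t_i]$, and these intervals are disjoint.

The set $U$ has length $\sum_{i\in A}L_i$, and the volume processed in it is $\int_U s(t)\,\mathrm{d}t=b+\sum_{i\in A}l_i$. As $T(s)=T(0)-ms$, summing the two identities~(\ref{eq:id}) over $i\in A$ gives (\ref{eq:T}) and~(\ref{eq:work}).
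\qed
\end{proof}

\section{Proof of NP-hardness}

Let $W$ be the total volume of the jobs in $I_S$. As in~\cite{ks}, no wake-up is charged at time $0$. (If the processor starts asleep, one more wake-up occurs by time $t_0$, and we add $C$ to the budget below.)

\begin{theorem}\label{thm:main}
Fix $C>0$ and a strictly convex $P$ with $P(0)>0$ that has a critical speed. Then $I_p$ admits a partition if and only if $I_S$ has a feasible schedule of energy at most
\[ K=\lambda W+nC-mB . \]
Hence speed scaling with sleep state is NP-hard for these fixed $P$ and $C$, the constants that they determine being treated as exact real numbers.
\end{theorem}
\begin{proof}
Since $P(s)=\lambda s+R(s)$, a feasible schedule with $w$ wake-ups has energy
\begin{equation}\label{eq:E}
E=\lambda W+wC+\int_{\text{active}}R(s(t))\,\mathrm{d}t .
\end{equation}

$(\Rightarrow)$ Let $A$ be a partition. Run the level $2$ jobs at speed $s^*$. For $i\in A$, run at speed $d$ throughout $g_i$. By~(\ref{eq:id}), this completes the level $1$ job and processes volume $d\beta\theta_i$ of the level $0$ job. These volumes add up to $B$. For $i\notin A$, run the level $1$ job at speed $s^*$, which takes time $l_i/s^*<L_i$, and then sleep until the gap ends.

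This schedule is feasible and has $n-|A|$ wake-ups. We have $R(s^*)=0$ and $R(d)=T(d)$, so by~(\ref{eq:T}) the integral in~(\ref{eq:E}) equals $|A|\,C-mB$. Thus $E=K$.

$(\Leftarrow)$ Take any feasible schedule, with $A$, $U$ and $b$ as in Lemma~\ref{lem:count}. From $R\ge0$, $R\ge T$ and that lemma we obtain
\begin{align}
E &\ge \lambda W+(n-|A|)\,C+\int_U R(s(t))\,\mathrm{d}t \notag\\
  &= K+m(B-b)+\int_U (R-T)(s(t))\,\mathrm{d}t \;\ge\; K. \label{eq:main}
\end{align}
If $E\le K$, then both nonnegative terms added to $K$ vanish. By Lemma~\ref{lem:line}, this means that $b=B$ and that $s(t)=d$ almost everywhere in $U$. Now~(\ref{eq:work}) reads $B=d\beta\sum_{i\in A}\theta_i$, that is, $\sum_{i\in A}a_i=\frac12\sum_{i=1}^n a_i$.

Finally, take $\delta=1$ and $\gamma=1/(2a_{\max})$. Then $K$ and the data of the $2n+2$ jobs are linear combinations of finitely many fixed constants, with rational coefficients that can be computed from $I_p$ in polynomial time.
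\qed
\end{proof}

\begin{remark}
Theorem~1 of~\cite{ks} is a special case, with the same instance and budget. That paper takes $d>s^*/2$, $f=C/(P(0)a_{\max})$ and $k=m/(fR(d))$. Choose $\gamma=1/(kd\beta)$. Since $\alpha-\beta=md\beta/R(d)$, our parameters become theirs:
\[ L_i=\frac{C}{R(d)}-fa_i,\qquad l_i=dL_i-\frac{a_i}{k},\qquad B=\frac{1}{2k}\sum_{i=1}^n a_i . \]
This choice is allowed, because $T(0)<P(0)$ and $R(d)-md=T(2d)<T(s^*)<0$ give $\gamma a_{\max}=\frac{T(0)}{P(0)}\cdot\frac{R(d)}{md}<1$. As $\lambda-m=P'(d)$, the budget $K$ equals their $(n+1)\delta P(s^*)+\sum_i(\lambda l_i+C)+BP'(d)$.
\end{remark}

\section{Rounding to Rational Inputs}

The numbers in $I_S$ can be irrational, both here and in~\cite{ks}. Inequality~(\ref{eq:main}) also shows that they can be rounded. Call a real number {\it polynomial-time computable} if a rational within $2^{-r}$ of it can be found in time polynomial in $r$. The hypotheses below hold, for instance, when $P(s)=s^p+q$ and $p>1$, $q>0$ and $C>0$ are rational.

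\begin{theorem}
Let $P$ and $C$ be as in Theorem~\ref{thm:main}. Suppose that $d\in(0,s^*)$ is rational, that $P''(d)>0$, and that $C$, $s^*$, $\lambda$, $P(d)$ and $P'(d)$ are polynomial-time computable. Then the problem is NP-hard when the job data and the budget are rational numbers written in binary.
\end{theorem}
\begin{proof}
All implied constants depend only on $P$, $C$ and $d$. Take $\delta=1$, $\gamma=1/(2a_{\max})$ and a small $\tau>0$. Keep $\lambda$, $R$ and $T$ unchanged, but build $I_S$ and $K$ from rationals within $\tau$ of $\alpha$, $\beta$ and $s^*$. The first identity in~(\ref{eq:id}) now has error $O(\tau)$, and the second is still exact. So (\ref{eq:T}) and~(\ref{eq:main}) hold up to $O(n\tau)$, and~(\ref{eq:work}) holds exactly.

Suppose that $I_p$ admits a partition. Use the schedule from the proof of Theorem~\ref{thm:main} with the rounded critical speed, at which $R$ is $O(\tau)$. The schedule has length $O(n)$, so its energy is at most $K+O(n\tau)$.

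Suppose that $I_p$ admits no partition. By~(\ref{eq:work}) and the integrality of the $a_i$, every feasible schedule satisfies
\[
(B-b)+\int_U|s(t)-d|\,\mathrm{d}t\;\ge\;\Bigl|B-d\beta\sum_{i\in A}\theta_i\Bigr|\;\ge\;\eta,
\qquad\text{where }\eta=\frac{d\beta\gamma}{2}.
\]
There is a constant $c\in(0,m]$ such that, for all $s\ge0$ and $0<\rho\le1$,
\[
(R-T)(s)\;\ge\;c\min\{|s-d|^2,\,|s-d|\}\;\ge\;c\rho\,(|s-d|-\rho).
\]
The first inequality holds near $d$ because $P''(d)>0$. It extends to all $s$ because, by convexity, $(R-T)(s)/|s-d|$ does not decrease as $s$ moves away from $d$. The second is immediate both for $|s-d|\le\rho$ and for $|s-d|>\rho$.

Put $L=\sum_i L_i=O(n)$ and $\rho=\min\{1,\eta/(2L)\}$. Then~(\ref{eq:main}) gives
\[
E\;\ge\;K+c\rho(\eta-\rho L)-O(n\tau)\;\ge\;K+\tfrac12c\rho\eta-O(n\tau).
\]
Since $\eta=\Theta(1/a_{\max})$, we have $\frac12c\rho\eta\ge5\Delta$, where $\Delta=\kappa/(na_{\max}^2)$ for some rational constant $\kappa>0$.

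Let $\tau$ be a small enough constant multiple of $\Delta/n$ that both error terms $O(n\tau)$ are at most $\Delta$. Then a partition yields a schedule with $E\le K+\Delta$, while without a partition every feasible schedule has $E\ge K+4\Delta$. Any rational within $\Delta$ of $K+2\Delta$ therefore serves as the budget. All approximations need $O(\log(2na_{\max}))$ bits of precision and can be computed in polynomial time.
\qed
\end{proof}

\end{document}
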